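# Random Extension Steps for Solving Strictly Feasible Split Feasibility Problems Exactly

Claude

*Autonomous unpublished manuscript*

**Abstract.** The improved relaxed CQ methods of Li [*Improved relaxed CQ methods for solving the split feasibility problem*, Advanced Modeling and Optimization **13** (2011)] are contraction methods: they evaluate the constraints only at their iterates, and no step increases the distance to any solution. We ask how soon such a method can enter the solution set, in exact arithmetic, if there is a Slater point with condition number $\kappa$. For each $\kappa>\sqrt2$, every deterministic contraction method needs, in the worst case, a number of iterations exponential in the dimension $N$. In an infinite-dimensional Hilbert space it fails to terminate on some problem. By taking Li's extension step over a block of short steps, and at random times, we obtain a contraction method that uses no problem constants and stops after $O(\kappa^2)$ iterations in expectation, in every dimension. This order is optimal among contraction methods when $N\ge\kappa^2\ge2$.

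**Keywords.** Split feasibility problem, extension step, Fejér monotonicity, finite termination, randomization.

**Mathematics Subject Classification (2020):** 65K10, 90C25, 90C60

## 1 Introduction

Let $c:R^N\to R$ and $q:R^M\to R$ be convex, and let $A$ be an $M\times N$ matrix. The split feasibility problem (SFP) of Censor and Elfving [6] asks for a point of

$$C^*=\{x\in C\mid Ax\in Q\},\qquad C=\{x\mid c(x)\le0\},\quad Q=\{y\mid q(y)\le0\}.\tag{1.1}$$

Byrne's CQ algorithm [4] uses the projections onto $C$ and $Q$. Yang [21] replaced these sets by the halfspaces $C_k$ and $Q_k$ obtained by linearizing $c$ at $x^k$ and $q$ at $Ax^k$. With $F_k=A^T(I-P_{Q_k})A$ and $\mu\in(0,1)$, Qu and Xiu [17] introduced the predictor

$$x_{\rm I}^k=P_{C_k}[x^k-\alpha_kF_k(x^k)],\qquad \alpha_k\|F_k(x^k)-F_k(x_{\rm I}^k)\|\le\mu\|x^k-x_{\rm I}^k\|.\tag{1.2}$$

Li [13] followed it by a correction and, in a second algorithm, by an extension:

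$$x_{\rm II}^k=P_{C_k}[x^k-\beta_k\alpha_kF_k(x_{\rm I}^k)],\qquad x^{k+1}=P_{C_k}[x^k-\gamma_k\rho_k^*(x^k-x_{\rm II}^k)],\tag{1.3}$$

$$\beta_k=\delta_k\frac{\langle x^k-x_{\rm I}^k,d^k\rangle}{\|d^k\|^2},\qquad \rho_k^*=\frac{\Phi_k+\|x^k-x_{\rm II}^k\|^2}{2\|x^k-x_{\rm II}^k\|^2}.\tag{1.4}$$

Here $\delta_k,\gamma_k\in(0,2)$, $d^k=x^k-x_{\rm I}^k-\alpha_k[F_k(x^k)-F_k(x_{\rm I}^k)]$, and

$$\Phi_k=\|x^k-x_{\rm II}^k\|^2+2\beta_k\alpha_k\langle x_{\rm II}^k-x_{\rm I}^k,F_k(x_{\rm I}^k)\rangle$$

is the decrease in squared distance to any solution that the correction guarantees. The step lengths (1.4) come from optimizing such guarantees. In particular,

$$\|x^{k+1}-x^*\|\le\|x^k-x^*\|,\qquad\forall x^*\in C^*.\tag{1.5}$$

The theory in [13] gives convergence in the limit, but the experiments show more. All three points that the extension algorithm returns in Table 8 of [13] are strictly feasible. One of them, reached in a single iteration, has $c(x)=-0.64$ and $q(Ax)=-1.96$. This suggests optimizing the steps for a different purpose: *how few iterations suffice to enter $C^*$, if (1.5) must be kept?*

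Earlier work leaves this question open. Motzkin and Schoenberg [14] proved that reflections terminate on a full-dimensional polyhedron, and Goffin [9] extended this to relaxation factors near 2. Goffin's lower bound [10] concerns that particular method and is measured in the length of the input. For general convex constraints, finite termination under a Slater condition has been obtained by shifting the halfspaces, or lengthening the steps, by prescribed amounts; see [2, 3, 7, 12, 16] and the recent papers [1, 11]. Inequality (1.5) is then no longer guaranteed. Where randomness appears in [12, 16], it selects the constraint.

This paper shows that the answer depends on whether the method may toss a coin. We consider methods that satisfy (1.5) and evaluate the constraints only at their iterates, on problems with Slater condition number at most $\kappa$, as defined in Section 2.

* For $\kappa>\sqrt2$, every deterministic method needs exponentially many iterations in $N$ in the worst case, whatever its directions, step lengths and memory. For $\kappa=2$ it needs at least $(9/8)^{(N-1)/2}$. In infinite dimensions it cannot always terminate, so deterministic finite methods of this kind have to give up (1.5).
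* A method with random extension steps satisfies (1.5) for every outcome of the coins and needs $O(\kappa^2)$ iterations in expectation, independently of $N$. For $N\ge\kappa^2\ge2$, no method in this class has a better order.

Section 2 fixes the setting. Section 3 gives the new method and its contractive properties, and Section 4 its convergence and termination. Section 5 contains the examples that prove the lower bounds. Section 6 concludes.

## 2 Preliminaries

Put $f(x)=\max\{c(x),q(Ax)\}$, so that $C^*=\{x\mid f(x)\le0\}$. Closed balls are written $B(x,r)$. We always assume the following.

**(H1)** The set $C^*$ is nonempty, and the problem comes with fixed selections $\xi(x)\in\partial c(x)$ and $\eta(y)\in\partial q(y)$.

Let $g(x)=\xi(x)$ if $c(x)\ge q(Ax)$, and $g(x)=A^T\eta(Ax)$ otherwise. Then $g(x)\in\partial f(x)$, and $g(x)\ne0$ when $f(x)>0$. In $R^N$, the map $g$ is bounded on bounded sets [19, Theorem 24.7]. We say that the *condition number is at most $\kappa$* if the following holds.

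**(H2)** There are $\hat x$ and $L$ such that $f(\hat x)<0$, $\|g\|\le L$ on $B(\hat x,\|x^0-\hat x\|)$, and $L\|x^0-\hat x\|\le\kappa|f(\hat x)|$.

**Definition 2.1.** A *deterministic contraction method* computes $x^{k+1}$ as a function of $A$, $x^0$ and

$$c(x^j),\quad\xi(x^j),\quad q(Ax^j),\quad\eta(Ax^j),\qquad j=0,\dots,k,$$

and satisfies (1.5) on every problem. A *randomized contraction method* is a deterministic one drawn at random, independently of the problem. The *termination time* is $T=\inf\{k\mid x^k\in C^*\}$.

The methods of [13, 17, 21] are of this type, because their intermediate points require no further evaluation of $c$ or $q$. Our lower bounds use (1.5) only on problems satisfying (H2) with the given $\kappa$.

Progress will be measured by

$$\psi(x)=\inf\left\{\frac{\|x-v\|^2}{f(v)^2}\ \Big|\ f(v)<0\right\}.\tag{2.1}$$

Under (H2) we have $\psi\ge0$ and $L^2\psi(x^0)\le\kappa^2$.

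Finally, fix a unit vector $e\in R^N$. Let $K(N,\kappa)$ be the largest number of unit vectors $w_l\in R^N$ such that

$$\langle w_l,e\rangle>1/\kappa,\qquad\langle w_l,w_{l'}\rangle\le1/2\quad(l\ne l').\tag{2.2}$$

For fixed $N$ and large $\kappa$, this is at least half the kissing number of $R^N$, since some open hemisphere contains half of a kissing configuration. The classical covering argument for spherical codes (see [20]) gives an explicit bound.

**Lemma 2.1.** *If $N\ge2$ and $\kappa>\sqrt2$, then*

$$K(N,\kappa)\ge(1-t_\kappa^2)^{-(N-1)/2},\qquad t_\kappa=\frac{\kappa^2-2}{2\kappa^2-2}.$$

**Proof:** Take $\nu\in(1/\kappa,1/\sqrt2)$ and $t=(1/2-\nu^2)/(1-\nu^2)$. Choose a maximal family of unit vectors $u_l\in e^\perp$ with pairwise inner products at most $t$. The vectors $\nu e+\sqrt{1-\nu^2}\,u_l$ satisfy (2.2).

By maximality, the caps $\{u\mid\langle u,u_l\rangle>t\}$ cover the unit sphere of $e^\perp$. Since $0<t<1/2$, the convex hull of such a cap and the origin lies in $B(tu_l,\sqrt{1-t^2})$. Each cap therefore has normalized measure at most $(1-t^2)^{(N-1)/2}$. Now let $\nu\downarrow1/\kappa$. □

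## 3 A relaxed CQ method with random extension

The method proceeds in blocks of short steps. At the end of each block, a coin decides whether the displacement of the whole block is extended.

**Algorithm R.** Initialization: Set $\theta=24/25$, $h=1/1000$, $p=1/2500$ and $k=0$. Choose $x^0$.

**Step 1. Stopping criterion:** If $f(x^k)\le0$, stop. Otherwise set $a=x^k$ and $\Phi=0$.

**Step 2. Prediction:** Repeat

$$\alpha_k=\frac{hf(a)}{\|g(x^k)\|^2},\qquad x^{k+1}=x^k-\alpha_kg(x^k),\tag{3.1}$$

$$\Phi:=\Phi+\alpha_k[2f(x^k)-hf(a)],\qquad k:=k+1,$$

until $f(x^k)\le\theta f(a)$. Set $b=x^k$.

**Step 3. Extension:** With probability $p$, independently of the past, set

$$x^{k+1}=\tilde x:=a-\rho(a-b),\qquad\rho=\frac{\Phi}{\|a-b\|^2},\tag{3.2}$$

and $k:=k+1$. In either case go to Step 1.

**Remark 3.1.** A short step (3.1) is either an under-relaxed projection onto $C_k$ or a step along $-F_k(x^k)$. The method needs none of $\|A\|$, $L$, $\hat x$ and $\kappa$. Subgradient steps of this form, restarted after a prescribed decrease, are standard; see [18].

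**Remark 3.2.** Formula (1.4), applied to the move from $a$ to $b$, gives $\rho^*=(\Phi+\|a-b\|^2)/(2\|a-b\|^2)$. Thus $\rho=2\rho^*-1$, and $\tilde x$ is the mirror image of $b$ in Li's optimal point $a-\rho^*(a-b)$. Extrapolation along a string of projections also appears in [5, 8].

For one block, let $m$ be the number of short steps and $\Lambda$ the sum of their step lengths $\alpha_k$.

**Lemma 3.1.** *Let $f(a)>0$, and suppose that $\|g\|\le L$ on $B(x^*,\|a-x^*\|)$ for some $x^*\in C^*$. Then the block is finite, its steps satisfy (1.5), and its iterates have $f>0$. Moreover,*

$$\|a-z\|^2-\|b-z\|^2\ge\Phi-2\Lambda f(z),\qquad\forall z,\tag{3.3}$$

$$(2\theta-h)f(a)\Lambda\le\Phi\le2f(a)\Lambda,\qquad m\le\frac{L^2\Lambda}{hf(a)}.\tag{3.4}$$

**Proof:** A short step starts from a point with $f(x^k)>\theta f(a)$. The subgradient inequality gives $f(x^{k+1})\ge f(x^k)-hf(a)>0$ and, for every $z$,

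$$\|x^k-z\|^2-\|x^{k+1}-z\|^2\ge\alpha_k[2f(x^k)-hf(a)-2f(z)].\tag{3.5}$$

For $z\in C^*$ the right side is at least $(2\theta-h)f(a)\alpha_k$, which proves (1.5). Hence $\alpha_k\ge hf(a)/L^2$. It follows that the block is finite and that $m$ satisfies (3.4).

Summing (3.5) gives (3.3). The lower bound on $\Phi$ follows from $f(x^k)>\theta f(a)$, and the upper bound from (3.3) with $z=a$. □

A block removes about $1/25$ of the violation, so linear extrapolation predicts that $f$ vanishes near $\rho=25$. The next lemma shows that the extension always goes further.

**Lemma 3.2.** *In every block, $a\ne b$ and $\rho\ge26$.*

**Proof:** Since $f(b)<f(a)$, we have $a\ne b$. Put $\Delta=(1-\theta)f(a)$ and $E=\Delta+hf(a)$. Let $u$ be the first iterate of the block with $f(u)\le f(a)-\Delta/2$, and let $t\Lambda$ be the sum of the step lengths from $a$ to $u$.

The steps before $u$ start at values above $f(a)-\Delta/2$. The remaining steps start at values above $f(a)-\Delta$. Summing (3.5) with $z=a$ from $a$ to $u$ and from $a$ to $b$, and with $z=u$ from $u$ to $b$, we get

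$$\|u-a\|^2\le tE\Lambda,\qquad\|b-a\|^2\le(2-t)E\Lambda,\qquad\|b-u\|^2\le(1-t)E\Lambda.$$

If $t\ge1/5$, the second inequality gives $\|a-b\|^2\le\frac95E\Lambda$. If $t\le1/5$, the other two give

$$\|a-b\|^2\le(\sqrt t+\sqrt{1-t})^2E\Lambda\le\tfrac95E\Lambda.$$

Thus $\|a-b\|^2\le0.0738f(a)\Lambda$. By (3.4), $\Phi\ge1.919f(a)\Lambda$, and $26\cdot0.0738=1.9188$. □

**Lemma 3.3.** *For every $z$,*

$$\|b-z\|^2-\|\tilde x-z\|^2=(\rho-1)\left(\|a-z\|^2-\|b-z\|^2-\Phi\right).\tag{3.6}$$

*Consequently, Algorithm R satisfies (1.5) for every outcome of the coins.*

**Proof:** Since $\tilde x=(1-\rho)a+\rho b$,

$$\|\tilde x-z\|^2=(1-\rho)\|a-z\|^2+\rho\|b-z\|^2+\rho(\rho-1)\|a-b\|^2.$$

Substituting $\rho\|a-b\|^2=\Phi$ gives (3.6). For $z\in C^*$, its right side is nonnegative by (3.3) and Lemma 3.2. □

## 4 Convergence

Without a Slater point, the method retains the global convergence of the methods in [13].

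**Theorem 4.1.** *Under (H1) in $R^N$, for every outcome of the coins, Algorithm R either stops at a solution or converges to one.*

**Proof:** Suppose that it does not stop. By (1.5) the iterates stay in a ball around a solution $x^*$, on which $\|g\|\le L$ for some $L$. By Lemma 3.1 there are infinitely many blocks, and each decreases $\|x-x^*\|^2$ by at least $(2\theta-h)hf(a)^2/L^2$. Hence $f(a)\to0$ along the starting points of the blocks, and some cluster point of $\{x^k\}$ lies in $C^*$. By (1.5) the whole sequence converges to it. □

A *round* consists of consecutive blocks, up to and including the next extension. We compare the end of a round with the solution $y$ to which the blocks would converge if no extension were ever made. In a weighted average over the coins, the extension carries the iterate past $y$. A convex combination of $y$ with a Slater point is then a better competitor in (2.1), and the resulting decrease of $\psi$ pays for the round.

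**Lemma 4.1.** *Assume (H2). Let a round start at $a_0\in B(\hat x,\|x^0-\hat x\|)$ with $f(a_0)>0$. Let $n$ be its number of short steps and $x^+$ its last point. Then*

$$\mathbb E\,n\le5\cdot10^8L^2\left[\psi(a_0)-\mathbb E\,\psi(x^+)\right].\tag{4.1}$$

**Proof:** Let $a_0,a_1,\dots$ be the starting points of the blocks when no extension is made. By Lemma 3.1 this is an infinite deterministic sequence. Let $m_i,\Lambda_i,\Phi_i,\tilde x_i$ belong to the block from $a_i$ to $a_{i+1}$. Then $x^+=\tilde x_i$ with probability $p(1-p)^i$, and

$$\mathbb E\,n=\sum_{i\ge0}(1-p)^im_i.$$

Fix any $v$ with $r:=-f(v)>0$, and define

$$\sigma_i=\frac{f(a_i)}r,\qquad W_i=\frac{(1-p)^i}{\sigma_i},\qquad G_i=\|a_i-v\|^2-\|a_{i+1}-v\|^2,\qquad D_i=\sum_{j\ge i}G_j.$$

We have $\sigma_{i+1}\le\theta\sigma_i$ and $D_i\le\|a_0-v\|^2$. By (3.3), $G_i\ge2r\Lambda_i$. Hence (3.4) yields

$$\Phi_i\le\sigma_iG_i,\qquad\mathbb E\,n\le\frac{500L^2}{r^2}\sum_{i\ge0}W_iG_i.\tag{4.2}$$

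*The limit without extensions.* For $l>i$, summing (3.3) with $z=a_i$ over the blocks $i,\dots,l-1$ gives

$$\|a_l-a_i\|^2\le2f(a_i)\sum_{j=i}^{l-1}\Lambda_j\le\sigma_iD_i.$$

So $\{a_i\}$ converges to a point $y$ with $f(y)=0$, and

$$\|a_i-y\|^2\le\sigma_iD_i,\qquad D_i=\|a_i-v\|^2-\|y-v\|^2.\tag{4.3}$$

The second relation gives $D_i\le2\|a_i-y\|\,\|a_i-v\|$. With the first, we obtain $D_i\le4\sigma_i\|a_0-v\|^2$. Therefore $\sum_iW_iD_i<\infty$, which justifies the rearrangements below.

*The gain from one extension.* Put $\Gamma_i=\|a_0-v\|^2-r^2\psi(\tilde x_i)$. Using $v$ in (2.1), and then (1.5), we have

$$\Gamma_i\ge G_0+\dots+G_i.\tag{4.4}$$

Let $i_0$ be the first index with $\sigma_{i_0}\le1/200$. For $i\ge i_0$ set $t=200\sigma_i\in(0,1]$ and $v_t=(1-t)y+tv$. By convexity $f(v_t)\le-tr$, so

$$r^2\psi(\tilde x_i)\le\frac{\|\tilde x_i-v_t\|^2}{t^2}=\|y-v\|^2+\frac{\|\tilde x_i-v\|^2-\|y-v\|^2}{t}+\frac{1-t}{t^2}\|\tilde x_i-y\|^2.\tag{4.5}$$

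By (3.6), Lemma 3.2, (4.2) and (4.3),

$$\|\tilde x_i-v\|^2-\|y-v\|^2\le D_{i+1}-25(1-\sigma_i)G_i\le D_{i+1}-24.875\,G_i.$$

Since $y\in C^*$, (1.5) and (4.3) give

$$\|\tilde x_i-y\|^2\le\|a_i-y\|^2\le\frac{t}{200}(G_i+D_{i+1}).$$

We insert these bounds in (4.5) and use $\|a_0-v\|^2-\|y-v\|^2=D_0\ge G_0+\dots+G_i$. This gives

$$\Gamma_i\ge G_0+\dots+G_i+\frac{24.87\,G_i-1.005\,D_{i+1}}{200\sigma_i},\qquad i\ge i_0.\tag{4.6}$$

*Averaging over the coins.* The last term of (4.6) may be negative for a given $i$. However, $W_i\le\frac{\theta}{1-p}W_{i+1}$, and so

$$\sum_{i\ge i_0}W_iD_{i+1}=\sum_{j>i_0}G_j\sum_{i=i_0}^{j-1}W_i\le\frac{\theta}{1-p-\theta}\sum_{j\ge i_0}W_jG_j=\frac{800}{33}\sum_{j\ge i_0}W_jG_j.$$

Note that $24.87-1.005\cdot800/33>1/2$. Using (4.4) for $i<i_0$ and (4.6) for $i\ge i_0$, we obtain

$$\sum_{i\ge0}p(1-p)^i\Gamma_i\ge\sum_{j\ge0}(1-p)^jG_j+\frac p{400}\sum_{j\ge i_0}W_jG_j\ge10^{-6}\sum_{j\ge0}W_jG_j.$$

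The last inequality holds because $p/400=10^{-6}$, and $(1-p)^j>W_j/200$ for $j<i_0$. Together with (4.2), this yields

$$\mathbb E\,n\le5\cdot10^8L^2\left[\frac{\|a_0-v\|^2}{f(v)^2}-\mathbb E\,\psi(x^+)\right].$$

Taking the infimum over $v$ proves (4.1). □

**Theorem 4.2.** *Under (H1) and (H2), Algorithm R stops at a solution with probability one, and*

$$\mathbb E\,T\le10^9\kappa^2.$$

*The same holds in real Hilbert spaces, for continuous convex $c,q$ and a bounded linear operator $A$.*

**Proof:** By (1.5), every round starts in the ball of (H2). Apply Lemma 4.1 to each round conditionally on the preceding ones, which have only countably many possible outcomes. The right sides telescope and $\psi\ge0$. So the expected number of short steps in the first $j$ rounds is at most $5\cdot10^8L^2\psi(x^0)\le5\cdot10^8\kappa^2$. Let $j\to\infty$. Each round has one extension and at least one short step, so $T$ is at most twice the total number of short steps.

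The proofs of Lemmas 3.1–3.3 and 4.1 do not use finite dimension. □

## 5 Worst-case examples

Throughout this section $A=I$ and $c\equiv-1$, so $C$ is the whole space and $C^*=Q$.

We first show that drawing the relaxation factors in (1.3) and (1.4) at random would not be enough. The narrow wedge used here is a familiar obstacle for relaxation methods; compare [9].

**Example 1** (*The methods of [13] need not terminate*). Let $q(x^k)>0$, and put $\eta^k=\eta(x^k)$. Then $F_k(x^k)=q(x^k)\eta^k/\|\eta^k\|^2$ and $F_k(x_{\rm I}^k)=\max\{1-\alpha_k,0\}F_k(x^k)$. Condition (1.2) is thus equivalent to $\alpha_k\le\mu$. From (1.4), $\beta_k=\delta_k/(1-\alpha_k)$ and $\rho_k^*=1/\delta_k$. The two points in (1.3) are therefore

$$x^k-\delta_k\alpha_kF_k(x^k)\qquad\text{and}\qquad x^k-\gamma_k\alpha_kF_k(x^k).$$

Here, extending a single step only replaces $\delta_k$ by $\gamma_k$. This is why Algorithm R extends a whole block.

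Now let $N=2$, $q(x)=|x_1|+\omega x_2$ and $J=(1+\mu)/(1-\mu)$. Take $\omega>0$ so small that $J\omega^2\le1$ and $2\mu(1+J\omega^2)\le1+\mu$, and select the subgradients $(\pm1,\omega)$. The cone $\Omega=\{x\mid|x_1|<J\omega x_2\}$ does not meet $Q$. From $x\in\Omega$, either method moves to a point $x^+$ with

$$|x_1^+|=\big||x_1|-t\big|,\qquad x_2^+=x_2-\omega t,\qquad0\le t\le2\mu q(x).$$

We have $|x_1|-t<J\omega x_2^+$ because $J\omega^2\le1$. Also,

$$t(1+J\omega^2)\le(1+\mu)(|x_1|+\omega x_2)<|x_1|+J\omega x_2,$$

that is, $t-|x_1|<J\omega x_2^+$. Hence $x^+\in\Omega$. Started in $\Omega$, neither method reaches $Q$, however $\alpha_k,\delta_k,\gamma_k$ are chosen.

Methods with memory can escape a fixed wedge. To defeat all deterministic methods we use a resisting oracle in the manner of Nemirovsky and Yudin [15]. A point at distance $d$ from a halfspace can move at most $2d$ under (1.5). Over that move, a constraint whose normal is at least $60^\circ$ away decreases by at most $d$. It can therefore stay hidden before the move and be slightly violated after it.

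**Theorem 5.1.** *Let $\kappa>\sqrt2$, and consider any deterministic contraction method.*

*(i) For $N\ge2$ there is a problem in $R^N$ satisfying (H1) and (H2), with $q$ a maximum of finitely many affine functions, on which*

$$T\ge K(N,\kappa)\ge(1-t_\kappa^2)^{-(N-1)/2}.$$

*(ii) In an infinite-dimensional Hilbert space there is a problem satisfying (H1) and (H2), with $q$ Lipschitz continuous, on which $T=\infty$.*

**Proof:** For (i), take $K=K(N,\kappa)$ vectors $w_l$ satisfying (2.2). For (ii), take $K=\infty$ and $w_l=(e+e_l)/\sqrt2$, where $e,e_1,e_2,\dots$ are orthonormal. In both cases $\nu:=\inf_l\langle w_l,e\rangle>1/\kappa$. Fix $x^0$, put $\hat x=x^0-e$, and choose numbers $1\ge s_1>s_2>\dots>s_\infty$ with $s_\infty\nu>1/\kappa$.

We construct affine functions $\ell_n$ with gradients $s_nv_n$, where each $v_n$ is one of the $w_l$. Write $q_n=\max\{\ell_1,\dots,\ell_n\}$. Phase $n$ starts at an iterate $y_n$ that has been produced but not yet evaluated, with $y_1=x^0$. Let $X_n$ be the finite set of earlier iterates, and $U_n$ the set of the $w_l$ not among $v_1,\dots,v_{n-1}$. We maintain the following properties, of which (a)–(c) are vacuous for $n=1$.

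(a) At each $x\in X_n$, the maximum $q_{n-1}(x)$ is positive and attained by a single function. The method was given the value and gradient of that function.

(b) $\ell_{n-1}(y_n)\le0$, and $\ell_j(y_n)<0$ for $j<n-1$.

(c) $\sup_{w\in U_n}s_n\langle w,x-y_n\rangle<q_{n-1}(x)$ for all $x\in X_n$.

(d) $s_\infty(\nu-\|y_n-x^0\|)>1/\kappa$.

*The new constraint.* If $n>1$ and $\ell_{n-1}(y_n)=0$, take $v_n=v_{n-1}$. Otherwise take $v_n\in U_n$, which is possible for $n\le K$. In both cases,

$$s_n\langle v_n,x-y_n\rangle<q_{n-1}(x),\qquad\forall x\in X_n.\tag{5.1}$$

In the second case this follows from (c). In the first, the left side equals $(s_n/s_{n-1})\ell_{n-1}(x)$, and we use $q_{n-1}(x)>0$.

Choose $J>0$ with $s_{n+1}(1+1/J)<s_n$, and set

$$\ell_n(x)=s_n\left(\varepsilon+\langle v_n,x-y_n\rangle\right).$$

We take $\varepsilon>0$ small enough for three conditions to hold. First, $\ell_n<q_{n-1}$ on $X_n$, as (5.1) permits. Second, each earlier function that is negative at $y_n$ is negative on $B(y_n,(J+3)\varepsilon)$. Third, (c) and (d) remain true when $y_n$ is replaced by any point of $B(y_n,2\varepsilon)$. The third condition for (d) also gives

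$$\ell_n(\hat x)\le-s_n(\nu-\|y_n-x^0\|-\varepsilon)<-1/\kappa.\tag{5.2}$$

Thus the problem with $q=q_n$ satisfies (H2) with $L=1$. On this problem the method receives the same earlier answers, so it arrives at $y_n$, where $q_n(y_n)>0$. Let it continue. If it never enters $S_n=\{x\mid q_n(x)\le0\}$, the theorem is proved. Otherwise let $y_{n+1}$ be its first iterate in $S_n$. All these steps satisfy (1.5) with respect to $S_n$.

*Verification of (a), (b) and (d).* An earlier function that vanishes at $y_n$ must be $\ell_{n-1}=s_{n-1}\langle v_n,\cdot-y_n\rangle$. Such a function is negative wherever $\ell_n\le0$. Hence

$$\{x\mid\ell_n(x)\le0\}\cap B(y_n,(J+3)\varepsilon)\subseteq S_n.\tag{5.3}$$

In particular $y_n-\varepsilon v_n\in S_n$. By (1.5), all iterates from $y_n$ to $y_{n+1}$ lie in

$$B(y_n-\varepsilon v_n,\varepsilon)\subseteq B(y_n,2\varepsilon).$$

On the smaller ball, no earlier function is positive, and at $y_{n+1}$ all of them are negative. This proves (a), (b) and (d) for $n+1$. It also proves (c) for the points of $X_n$, since $s_{n+1}<s_n$ and $q_n=q_{n-1}>0$ there.

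*Verification of (c).* Let $x\in X_{n+1}\setminus X_n$. Then $q_n(x)=s_nd$ with $0<d\le\varepsilon$. By (5.3), the point $z=x-dv_n$ lies in $S_n$. Write

$$y_{n+1}-z=\tau v_n+u,\qquad u\perp v_n.$$

By (1.5), $|\tau|\le d$. If $u\ne0$, then $z'=z-Jd\,u/\|u\|$ also lies in $S_n$ by (5.3). Hence

$$(\|u\|+Jd)^2\le\|y_{n+1}-z'\|^2\le\|x-z'\|^2=d^2+J^2d^2.$$

So $\|u\|\le d/(2J)$ in all cases. For $w\in U_{n+1}$ we have $\langle w,v_n\rangle\le1/2$, and $0\le d-\tau\le2d$. Therefore

$$s_{n+1}\langle w,x-y_{n+1}\rangle=s_{n+1}\langle w,(d-\tau)v_n-u\rangle\le s_{n+1}\left(1+\frac1{2J}\right)d<q_n(x),$$

with a bound independent of $w$. This completes the induction.

Each phase contains at least one infeasible iterate. For (i), take $q=q_K$ and use Lemma 2.1. For (ii), take $q=\sup_n\ell_n$. By (5.2), this function is finite, convex and 1-Lipschitz, with $q(\hat x)\le-1/\kappa$. By (a), all recorded answers are values and subgradients of $q$. With this selection of subgradients, every iterate is infeasible. □

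Theorem 5.1 applies to Algorithm R once its coins are fixed. This does not conflict with Theorem 4.2, where the problem is fixed first. It remains to show that the order $\kappa^2$ cannot be improved.

**Theorem 5.2.** *Let $\kappa>1$ and $n=\min\{N,\lceil\kappa^2\rceil-1\}$. There is a problem in $R^N$ satisfying (H1) and (H2) on which every contraction method, deterministic or randomized, has $T\ge n$.*

**Proof:** Let $u=e_1+\dots+e_n$, where the $e_j$ are the coordinate vectors. Put $\hat x=-u$ and $x^0=\varepsilon u$, with $\varepsilon>0$ and $(1+\varepsilon)\sqrt n\le\kappa$. For nonempty $J\subseteq\{1,\dots,n\}$, let $q_J(x)=\max_{j\in J}x_j$, and select the subgradient $e_j$ with the least maximizing index. Each of these problems satisfies (H2) with $L=1$.

Run a deterministic contraction method on $q_{\{1,\dots,n\}}$. The point $x^0$ is infeasible. For $1\le k<n$, let $J$ be the set of indices returned at $x^0,\dots,x^{k-1}$, and choose $j\le n$ outside $J$. The method receives the same first $k$ answers on $q_J$, and so produces the same $x^k$. Every point $te_j$ solves that problem. Hence

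$$\|x^k-te_j\|\le\|x^0-te_j\|,\qquad\forall t\in R.$$

This forces $x_j^k=x_j^0>0$, so $x^k$ is infeasible for $q_{\{1,\dots,n\}}$. The problem does not depend on the method, so the bound also holds for every outcome of a randomized method. □

## 6 Conclusions

For strictly feasible problems with condition number at most $\kappa$, where $\kappa>\sqrt2$, no deterministic refinement of the correction and extension steps can guarantee exact termination in a number of iterations polynomial in the dimension, as long as it remains a contraction method. Extending a block of steps at random times removes the dimension altogether. For $N\ge\kappa^2\ge2$, the best worst-case expected termination time of a contraction method is $\Theta(\kappa^2)$.

These results concern exact arithmetic. The parameters of Algorithm R were chosen to keep the proofs short, and we make no claim about its numerical efficiency. We have not determined the best constant in Theorem 4.2 or the exact complexity of deterministic contraction methods.
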